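\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\lv}{\underline{v}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Isolation and Stability of Active Partitions\\ in Piecewise Relaxations of Nonconvex QCQPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a piecewise McCormick relaxation of a nonconvex quadratically-constrained quadratic program (QCQP) has a unique optimal cell. The main theorem of Kannan, Nagarajan, and Deka on strong partitioning asserts that, for almost every partition, the optimal cell is unique or the bound is exact. We show that both alternatives can fail at every partition, and we prove a corrected dichotomy for each variable. We then show that a small change in the linear cost gives much more than the original statement. Outside finitely many hyperplanes of costs, the optimal cell is unique at almost every partition, whether or not the bound is exact. If the cost perturbations and the $N$ partitioning points are independent with densities at most $\phi$ and $\psi$, the two best cells are within $\eps$ of each other with probability at most $2N\sqrt{2\phi\psi\eps}$. This bound is asymptotically sharp, including its constant. With high probability, the same cell also remains optimal on a ball of partitions of inverse-polynomial radius, although the value function can be discontinuous. The last two results hold for every relaxation that tightens as its box shrinks.

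\medskip\noindent\textbf{Key words:} Nonconvex QCQP; Piecewise McCormick Relaxations; Strong Partitioning; Sensitivity Analysis; Isolation Lemma.
\end{abstract}

\section{Introduction}

Partitioning algorithms bound a nonconvex quadratically-constrained quadratic program (QCQP) by splitting the variable domains into intervals and relaxing the problem on each cell of the resulting grid. A mixed-integer program then finds a cell with the smallest bound. Its discrete part, the \emph{$Y$-solution}, specifies the active partition of each variable. The quality of the bound depends heavily on where the partitioning points lie \citep{nagarajan}.

\citet{knd} introduce \emph{strong partitioning}, which maximizes the lower bound $\lv(P)$ over the matrix $P$ of partitioning points. Their formulas for generalized gradients of $\lv$ require a unique $Y$-solution. To justify this requirement, their main result (Theorem~3 there) asserts the following, where $v^*$ is the optimal value of the QCQP:
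\begin{equation}\label{D}
\text{for almost every $P$,\quad $\lv(P)=v^*$ \ or \ the $Y$-solution is unique.}\tag{D}
\end{equation}
Statement \eqref{D} is false in general (Examples~\ref{ex:all} and~\ref{ex:nondeg}). Even where it holds, it says nothing about how close the second-best cell is, or how far $P$ can move before the optimal cell changes. Both quantities matter to a solver with finite tolerances.

\textbf{Proposed approach.}
We exploit the fact that moving a partitioning point enlarges the cells on one side of it and shrinks those on the other. This leads to four results.
\begin{enumerate}
\item For every instance and almost every $P$, each variable either has a unique active partition or has partitioning points that locally do not affect $\lv$. Every optimal cell and every primal-dual solution yield the true gradient (Theorem~\ref{thm:fixed}).
\item For all linear costs outside finitely many hyperplanes, the $Y$-solution is unique for almost every $P$. The alternative $\lv(P)=v^*$ is not needed (Theorem~\ref{thm:generic}).
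\item Let the cost perturbations and the $N$ partitioning points be independent, with densities at most $\phi$ and $\psi$. Then the gap $\gamma$ between the two best cells satisfies
\[
\Pr[\gamma\le\eps]\le 2N\sqrt{2\phi\psi\eps}.
\]
The right side does not involve the coefficients or the constraints of the QCQP. The exponent, the dependence on $N$, and the constant are all optimal (Theorem~\ref{thm:main}, our main result).
\item With high probability, one cell beats all others by an explicit margin throughout an explicit ball around $P$ (Theorem~\ref{thm:stable}).
\end{enumerate}
The counterexamples show that the last three results cannot hold for every fixed cost. The perturbation can be arbitrarily small, and it can be chosen so that the lower bound stays valid for the original problem (Corollary~\ref{cor}).

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:bounds} defines the relaxations. Section~\ref{sec:fixed} treats a fixed instance, and Section~\ref{sec:isolation} treats perturbed costs. Section~\ref{sec:future} lists open questions. The supplement contains the proofs not given in the main text.

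\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $P_i$ for row $i$ of a matrix $P$, and $\|P\|_\infty$ for its largest absolute entry. The symbol $\equiv$ denotes equality of rational functions. An infeasible problem has value $+\infty$.

\section{Related work}\label{sec:related}

Our results connect the choice of partitioning points with sensitivity analysis and with isolation lemmas. We are not aware of an earlier correction of \eqref{D}, or of an earlier bound on the gap between the best cells of a piecewise relaxation.

\subsection{Choosing partitioning points}

\citet{knd} solve the strong partitioning problem with a bundle method and learn to imitate its output. \citet{meng} learn to select among sparse candidate partitions with randomly perturbed points. \citet{dey} choose spatial branching points by binary search. They use the fact that the bounds of the two children are monotone in the branching point, in opposite directions. The same observation is one ingredient of our Lemma~\ref{lem:rect}.

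\subsection{Sensitivity analysis and isolation}

\citet{freund} and \citet{dewolf} differentiate the value of a linear program (LP) with respect to its matrix. \citet[Theorem~2.4]{bolte} show that, for semialgebraic problems satisfying the Mangasarian--Fromovitz condition, the Lagrangian formula gives the gradient almost everywhere without any uniqueness. Theorem~\ref{thm:fixed}(a) is an elementary LP counterpart that needs no constraint qualification. Its proof uses standard ideas, and we include it because the other parts depend on it.

Generic uniqueness of minimizers is known in broad settings \citep{dil,cox}. It does not settle our question, because a unique minimizer may lie on the boundary of several cells.

The isolation lemma of \citet{mvv} makes the optimum of a combinatorial problem unique through random weights; \citet{faber} determine its extremal case. \citet{beier} and \citet{roeglin} bound the gap between the two best solutions of binary and integer programs whose costs have bounded densities. \citet{friedlander} studies stability radii in cost space for $0/1$ polytopes. We borrow the bounded-density model and the union bound over coordinates from this literature. Its arguments rely on distinct solutions being separated in some coordinate. Adjacent cells touch, and their relaxations change when their common face moves, so we must vary a cost and a partitioning point together. The resulting square-root bound resembles the sublevel set estimates for mixed derivatives of \citet{ccw}, although we do not use those estimates.

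\section{Monotone partitioning-based bounds for QCQPs}\label{sec:bounds}

Following \citet{knd}, we consider the feasible problem
\begin{equation}\label{qcqp}
v^*:=\min\bigl\{(r^0)^{\rm T}x+\langle Q^0,W\rangle : (x,W)\in\mathcal F,\ W_{ij}=x_ix_j\ \ \forall (i,j)\in\mathcal T\bigr\}.\tag{QCQP}
\end{equation}
The set $\mathcal T$ indexes the bilinear terms ($i<j$) and the squares ($i=j$) that occur in the problem, and we keep only these entries of $W$. The polyhedron $\mathcal F$ is defined by $x\in[0,1]^n$ and $(r^k)^{\rm T}x+\langle Q^k,W\rangle\le b_k$, $k\in[m]$. Let $x_1,\dots,x_\nu$ be the variables that occur in $\mathcal T$.

For $d\ge1$, let $\Pd$ be the set of $\nu\times(d+2)$ matrices $P$ with $0=P_{i1}\le P_{i2}\le\dots\le P_{i(d+2)}=1$ for all $i$. We call the $N:=\nu d$ entries $P_{i2},\dots,P_{i(d+1)}$, $i\in[\nu]$, the \emph{free points}, and we regard $\Pd$ as a subset of $\R^N$. We encode the binary variables that select one interval per variable by a vector $Y\in[d+1]^\nu$. The corresponding \emph{cell} is
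\[
C(P,Y):=\prod_{i=1}^{\nu}\,[P_{iY_i},P_{i(Y_i+1)}].
\]

For a box $C=\prod_i[l_i,u_i]$, the \emph{bound factors} of $x_i$ are $x_i-l_i$ and $u_i-x_i$. Let $(i,j)\in\mathcal T$, and let $g$ and $h$ be bound factors of $x_i$ and $x_j$. As in \citet{sherali}, we linearize their product by replacing $x_ix_j$ with $W_{ij}$. This gives the affine function
\begin{equation}\label{product}
[gh](x,W)=g(x)h(x)\pm(W_{ij}-x_ix_j).
\end{equation}
Given fixed finite sets $\mathcal A_k\subset[0,1]$, possibly empty, the relaxation on $C$ is
\begin{equation}\label{lp}
\begin{aligned}
\min_{(x,W)\in\mathcal F}\quad &(r^0)^{\rm T}x+\langle Q^0,W\rangle\\
\text{s.t.}\quad & g(x)\ge0,\quad [gh](x,W)\ge0 &&\text{for all such factors and products},\\
& W_{kk}\ge2\alpha x_k-\alpha^2 &&\forall (k,k)\in\mathcal T,\ \alpha\in\mathcal A_k.
\end{aligned}\tag{LP}
\end{equation}
For a bilinear term, the product constraints are the inequalities of \citet{mccormick}, which describe the convex hull of the graph of the term \citep{alkhayyal}. For a square, they are the secant and the tangents at the two endpoints. These imply the tangents at all other partitioning points.

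Minimizing the value of \eqref{lp} over the cells of $P$ is therefore the problem called (PMR-OA) by \citet{knd}, with tangents at the partitioning points and at $\mathcal A_k$. This is the problem to which \eqref{D} refers. Adding the constraints $W_{kk}\ge x_k^2$ gives their problem (PMR).

Our quantitative results use only the following properties of these relaxations.

\begin{definition}\label{def:mono}
A \emph{monotone relaxation} assigns to each nonempty closed box $C\subset[0,1]^\nu$ a function $G_C:C\to\R\cup\{+\infty\}$, bounded below, such that:
\begin{enumerate}
\item[(i)] $G_{C'}\ge G_C$ on $C'$ whenever $C'\subset C$;
\item[(ii)] if $x$ is feasible for \eqref{qcqp} and $\xi=(x_1,\dots,x_\nu)\in C$, then $G_C(\xi)$ is at most the objective value of $x$;
\item[(iii)] $f(C,t):=\inf_{\xi\in C}\{G_C(\xi)+t^{\rm T}\xi\}$ is a Borel function of $t\in\R^\nu$ and the endpoints of $C$.
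\end{enumerate}
We set $f(\emptyset,t)=+\infty$.
\end{definition}

\begin{lemma}\label{lem:mono}
Problems \textup{(PMR-OA)} and \textup{(PMR)} arise from monotone relaxations, where $G_C(\xi)$ is the optimal value on $C$ with $(x_1,\dots,x_\nu)$ fixed to $\xi$.
\end{lemma}

The lemma remains true, with the same proof, after adding cuts, semidefinite constraints, or binary restrictions that do not depend on $C$.

The vector $t$ perturbs the first $\nu$ entries of $r^0$. Put
\[
v(P,Y,t):=f(C(P,Y),t),\qquad \lv(P,t):=\min_Y v(P,Y,t),
\]
and call each minimizer a \emph{$Y$-solution}. The \emph{gap} $\gamma(P,t)\in[0,+\infty]$ is the second smallest of the values $v(P,Y,t)$, counted with multiplicity, minus the smallest. Thus the $Y$-solution is unique exactly when $\gamma>0$.

Let $v^0(t):=f([0,1]^\nu,t)$ be the unpartitioned bound, and let $v^*(t)$ be the optimal value of the perturbed QCQP. Definition~\ref{def:mono} gives
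\begin{equation}\label{mono}
f(C',t)\ge f(C,t)\ \text{ for } C'\subset C,\qquad -\infty<v^0(t)\le\lv(P,t)\le v^*(t)<+\infty.
\end{equation}
We omit $t$ when it is zero.

\section{Active partitions of a fixed QCQP}\label{sec:fixed}

This section concerns (PMR-OA) with $t=0$. We begin with two counterexamples to \eqref{D}. Both are purely bilinear, so the choice of tangents plays no role.

\begin{example}\label{ex:all}
Consider
\[
\min_{x\in[0,1]^5}\ x_1x_2-x_1x_3+x_4x_5\quad\text{s.t.}\quad x_2=x_3,
\]
for which $v^*=0$. Fix any $d\ge1$ and any $P\in\Pd$. Choose $s\in(0,1)$ that is not an entry of $P$, and take $x=(s,s,s,0,0)$ with $W_{ij}=x_ix_j$. In a cell containing $x$, all bound factors of $x_1$ and $x_2$ are positive. By \eqref{product}, $W_{12}$ can be decreased slightly, so $\lv(P)<v^*$.

Every cell implies $W_{45}\ge0$. Hence an optimal solution stays optimal if we set $x_4=W_{45}=0$ and move $x_5$ to any of its intervals. There are thus at least $d+1$ $Y$-solutions, and both alternatives in \eqref{D} fail at \emph{every} $P$.
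\end{example}

Assuming a unique and nondegenerate global minimizer does not repair \eqref{D}.

\begin{example}\label{ex:nondeg}
For $0<a<1/3$, consider
\[
\min_{x\in[0,1]^4}\ x_1x_2+x_3x_4+x_4\quad\text{s.t.}\quad x_1\ge a(1+x_3),\quad x_2\ge a.
\]
The unique minimizer is $(a,a,0,0)$, with $v^*=a^2$. Its four active constraints are linearly independent and have the positive multipliers $a,a,a^2,1$.

Suppose $P_{12},P_{22}\ge3a$. Then $2a/P_{12}+a/P_{22}\le1$. So for every $s\in[0,1]$, the point $x=(2a,a,s,0)$, $W=0$ is feasible in a cell containing $x$. Its value is $0$, and no cell has a negative value. Hence $\lv(P)=0<v^*$ and all intervals of $x_3$ are active. These matrices $P$ form a fraction $(1-3a)^{2d}$ of $\Pd$, which tends to one as $a\to0$.
\end{example}

The published proof of \eqref{D} infers that two cells with different optimal points have different value functions of $P$. Both examples contradict this step.

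\subsection{A dichotomy for each variable}

We write \eqref{lp} on $C(P,Y)$ in the abstract form
\begin{equation}\label{abstract}
v(P,Y)=\min\{c^{\rm T}z : A^Y(P)z\ge a^Y(P)\}.
\end{equation}
The entries of $A^Y$ and $a^Y$ are polynomials in the free points, and the feasible region is bounded. A \emph{basis} $\beta=(Y,I)$ consists of $Y$ and a set $I$ of rows such that $A^Y_I$ is square and $\det A^Y_I\not\equiv0$. It defines the rational function $z_\beta:=(A^Y_I)^{-1}a^Y_I$. The basis is \emph{optimal at $P$} if $z_\beta(P)$ is feasible for \eqref{abstract} and $c^{\rm T}z_\beta(P)=\lv(P)$.

Consider the finitely many rational functions
\begin{equation}\label{family}
\det A^Y_I,\qquad (A^Yz_\beta-a^Y)_k,\qquad c^{\rm T}(z_\beta-z_{\beta'}),
\end{equation}
where $\beta=(Y,I)$ and $\beta'$ range over all bases and $k$ over all rows. An interior point $P$ of $\Pd$ is \emph{regular} if each function in \eqref{family} that is not identically zero is defined and nonzero at $P$. The remaining points of $\Pd$ lie in the zero set of a nonzero polynomial. In particular, almost every $P$ is regular.

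The next lemma describes the relaxation near a regular point.

\begin{lemma}\label{lem:regular}
Every regular $\bar P$ is the center of an open ball $U$ on which the set of optimal bases and the set of $Y$-solutions are constant and $\lv$ is rational. Moreover, let $Y$ be a $Y$-solution and let $\bar z$ solve \eqref{abstract} at $\bar P$. Then there is a smooth map $z(\cdot)$ with $z(\bar P)=\bar z$ such that $z(P)$ solves \eqref{abstract} for all $P\in U$.
\end{lemma}

We can now state what replaces \eqref{D} when the cost is not perturbed.

\begin{theorem}\label{thm:fixed}
For every instance of \eqref{qcqp} and every regular $P$, the following hold.
\begin{enumerate}
\item[\textup{(a)}] For every $Y$-solution, every primal-dual optimal pair $(z^*,\pi^*)$ of \eqref{abstract}, and every free point $p$,
\[
\frac{\partial\lv}{\partial p}(P)=(\pi^*)^{\rm T}\Bigl(\frac{\partial a^Y}{\partial p}(P)-\frac{\partial A^Y}{\partial p}(P)\,z^*\Bigr).
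\]
\item[\textup{(b)}] For each $i\in[\nu]$, either all $Y$-solutions have the same entry $Y_i$, or $\lv$ does not depend on $P_i$ in a neighborhood of $P$.
\item[\textup{(c)}] Suppose the second case of \textup{(b)} holds for $i$. Take any $Y$-solution and any primal-dual optimal pair of \eqref{lp} on its cell. If a product constraint involves a free point of $x_i$ and has a positive multiplier, then its term $x_ix_j$ is exact: $W^*_{ij}=x^*_ix^*_j$.
\end{enumerate}
\end{theorem}

The proof of (a) applies to any formulation \eqref{abstract} with polynomial data and a bounded feasible region, with regularity defined for that formulation. This includes the convex combination formulation of \citet{knd}. Their gradient formula is therefore valid almost everywhere, with none of their uniqueness or Slater assumptions.

Part (c) shows what remains of the alternative $\lv(P)=v^*$. Suppose the objective is bilinear, the constraints are linear, $P$ is regular, and some optimal cell lies in $(0,1)^\nu$. Each $W_{ij}$ has a nonzero cost, so one of its product constraints has a positive multiplier. If $\lv(P)<v^*$, some term is inexact at the optimum of this cell. By (b) and (c), both variables of every such term have unique active partitions.

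\section{Isolating the active partition by perturbing the cost}\label{sec:isolation}

We first identify the costs for which ties can persist. We then bound the probability of a near tie, and finally show that the optimal cell is stable.

\subsection{Uniqueness outside finitely many hyperplanes}

Our first result gives uniqueness with no exception for exact bounds.

\begin{theorem}\label{thm:generic}
For every instance of \eqref{qcqp} and every $d$, there is a finite union $\mathcal H\subset\R^\nu$ of affine hyperplanes with the following property. If $t\notin\mathcal H$, then the perturbed problem \textup{(PMR-OA)} has a unique $Y$-solution at each of its regular points, and hence for almost every $P\in\Pd$.
\end{theorem}

\begin{proof}
The bases and the functions $z_\beta$ do not depend on $t$. Let $\xi_\beta$ consist of the components $x_1,\dots,x_\nu$ of $z_\beta$, and put $\omega_\beta(P,t):=c^{\rm T}z_\beta(P)+t^{\rm T}\xi_\beta(P)$. For bases $\beta,\beta'$ and free points $p$, define
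\begin{align*}
H_{\beta\beta'}&:=\{t:\omega_\beta(\cdot,t)\equiv\omega_{\beta'}(\cdot,t)\} &&\text{if }\xi_\beta\not\equiv\xi_{\beta'},\\
H_{\beta p}&:=\{t:\partial\omega_\beta(\cdot,t)/\partial p\equiv0\} &&\text{if }\partial\xi_\beta/\partial p\not\equiv0.
\end{align*}
Each of these sets lies in a hyperplane, as we see by evaluating its identity at one point $P$ where the coefficient of $t$ is nonzero. Let $\mathcal H$ be the union of these hyperplanes.

Let $t\notin\mathcal H$, and suppose that $Y$ and $Y'$ are $Y$-solutions at a regular point, with $Y_i<Y'_i$. Choose optimal bases $\beta$ and $\beta'$ for them. By Lemma~\ref{lem:regular}, both are optimal on a ball $U$, so $\omega_\beta(\cdot,t)\equiv\omega_{\beta'}(\cdot,t)$. Since $t\notin\mathcal H$, this forces $\xi_\beta\equiv\xi_{\beta'}$. Feasibility gives
\[
(\xi_\beta)_i\le P_{i(Y_i+1)}\le P_{iY'_i}\le(\xi_{\beta'})_i\qquad\text{on }U.
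\]
Hence $(\xi_\beta)_i$ is identically equal to the free point $p=P_{i(Y_i+1)}$, and $\partial\xi_\beta/\partial p\not\equiv0$. On the other hand, Theorem~\ref{thm:fixed}(b) for the perturbed instance gives $\partial\omega_\beta(\cdot,t)/\partial p\equiv0$. Thus $t\in H_{\beta p}\subset\mathcal H$, a contradiction.
\end{proof}

The exceptional set can have codimension one: in Example~\ref{ex:all}, the ties persist whenever $t_4\ge0$ and $t_5=0$. No randomness is needed to avoid $\mathcal H$, since $-(\eta,\eta^2,\dots,\eta^\nu)\in\mathcal H$ for only finitely many $\eta$.

\subsection{A sharp bound on the gap}

From now on, we consider an arbitrary monotone relaxation.

\begin{definition}
The pair $(P,t)$ is \emph{$(\phi,\psi)$-random} if it is generated as follows. The variables $t_i\in\R$ and $p_{ik}\in[0,1]$, $i\in[\nu]$, $k\in[d]$, are independent. Each $t_i$ has density at most $\phi$, and each $p_{ik}$ has density at most $\psi$. The free points of $P_i$ are $p_{i1},\dots,p_{id}$ in increasing order.
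\end{definition}

The case $\psi=1$ gives the uniform measure on $\Pd$. Larger values of $\psi$ allow small random displacements of a given partition.

Fix $i\in[\nu]$. Fix all entries of $t$ except $s:=t_i$, and all free points except one point $p$ of $x_i$. Let $\mathcal C$ be the set of cells of the partition with $p$ removed, and define
\[
L(s,p):=\min_{C\in\mathcal C}f(C\cap\{x_i\le p\},t),\qquad
R(s,p):=\min_{C\in\mathcal C}f(C\cap\{x_i\ge p\},t).
\]
If $p$ differs from the other partitioning points of $x_i$, these are the best values among the cells of $P$ to the left and to the right of $p$. For $\eps\ge0$, let $S_\eps$ be the set of pairs $(s,p)$ at which $L$ and $R$ are finite and $|R-L|\le\eps$.

The key lemma says that a near tie cannot survive a substantial increase in both $s$ and $p$.

\begin{lemma}\label{lem:rect}
If $(s,p),(s',p')\in S_\eps$ with $s\le s'$ and $p\le p'$, then $(s'-s)(p'-p)\le2\eps$.
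\end{lemma}

\begin{proof}
By \eqref{mono}, $L$ is nonincreasing and $R$ is nondecreasing in the second argument. Raising $t_i$ from $s$ to $s'$ adds at most $(s'-s)p$ to the objective where $x_i\le p$. It adds at least $(s'-s)p'$ where $x_i\ge p'$. Therefore
\begin{align*}
L(s',p')&\le L(s',p)\le L(s,p)+(s'-s)p,\\
R(s',p')&\ge R(s,p')+(s'-s)p'\ge R(s,p)+(s'-s)p'.
\end{align*}
Subtracting gives $(s'-s)(p'-p)\le(R-L)(s',p')-(R-L)(s,p)\le2\eps$.
\end{proof}

We next convert this inequality into a probability bound.

\begin{lemma}\label{lem:measure}
Let $s$ and $p$ be independent with densities at most $\phi$ and $\psi$, and suppose $\theta:=\sqrt{2\phi\psi\eps}\le1$. Then $\Pr[(s,p)\in S_\eps]\le2\theta-\theta^2$.
\end{lemma}

\begin{proof}
Let $q_1$ and $q_2$ be the quantile functions of $s$ and $p$. The probability equals the area of the Borel set
\[
S':=\{(u,w)\in(0,1)^2:(q_1(u),q_2(w))\in S_\eps\}.
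\]
The two distribution functions are Lipschitz with constants $\phi$ and $\psi$. Hence $q_1(u+\lambda)-q_1(u)\ge\lambda/\phi$ and $q_2(w+\lambda)-q_2(w)\ge\lambda/\psi$ for $\lambda\ge0$. If $(u,w)$ and $(u+\lambda,w+\lambda)$ both lie in $S'$, Lemma~\ref{lem:rect} yields $\lambda^2/(\phi\psi)\le2\eps$, that is, $\lambda\le\theta$.

For each $y\in(-1,1)$, the set $\{u:(u,u+y)\in S'\}$ thus has diameter at most $\min\{\theta,1-|y|\}$. By Fubini's theorem, the area of $S'$ is at most
\[
\int_{-1}^1\min\{\theta,1-|y|\}\,dy=2\theta-\theta^2.\qedhere
\]
\end{proof}

We are now ready for our main result.

\begin{theorem}\label{thm:main}
Let $\nu,d\ge1$, $\phi>0$, $\psi\ge1$, and $\eps\ge0$, and suppose $\theta:=\sqrt{2\phi\psi\eps}\le1$.
\begin{enumerate}
\item[\textup{(a)}] For every instance of \eqref{qcqp}, every monotone relaxation, and every $(\phi,\psi)$-random pair,
\[
\Pr[\gamma(P,t)\le\eps]\le N(2\theta-\theta^2)\le2N\sqrt{2\phi\psi\eps}.
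\]
In particular, the $Y$-solution is almost surely unique.
\item[\textup{(b)}] There are an instance and a $(\phi,\psi)$-random pair, both independent of $\eps$, for which \textup{(PMR)} satisfies
\[
\Pr[\gamma(P,t)\le\eps]\ge N(2\theta-\theta^2)-2N(N-1)\theta^2.
\]
For \textup{(PMR-OA)}, the same bound holds up to an arbitrarily small error if the sets $\mathcal A_k$ are sufficiently fine.
\end{enumerate}
\end{theorem}

Thus the first bound in (a) is attained for $N=1$. For every $\nu$ and $d$, it is attained up to a factor $1-O(N\theta)$. The second bound in (a) holds trivially when $\theta>1$.

\begin{proof}
(a) Almost surely, the partitioning points of each variable are distinct. Suppose $\gamma\le\eps$. Then two different vectors $Y$ and $Y'$ have values in $[\lv,\lv+\eps]$, and we may assume $Y_i<Y'_i$ for some $i$. The free point $P_{i(Y_i+1)}$ equals $p_{ik}$ for some $k$. The cell of $Y$ lies to its left, and the cell of $Y'$ lies to its right. Hence the values $L$ and $R$ associated with $p_{ik}$ both lie in $[\lv,\lv+\eps]$, and $(t_i,p_{ik})$ belongs to the associated set $S_\eps$.

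For each fixed pair $(i,k)$, this set is determined by the random variables other than $t_i$ and $p_{ik}$. Conditioning on them, Lemma~\ref{lem:measure} shows that $(t_i,p_{ik})\in S_\eps$ with probability at most $2\theta-\theta^2$. A union bound over the $N$ pairs proves (a).

(b) Let $\kappa:=\psi/(2\phi)$, and minimize $\kappa\sum_{i=1}^\nu x_i^2$ over $[0,1]^\nu$. Let all $\mu_i$ and $p_{ik}$ be independent and uniform on $[0,1/\psi]$, and put $t_i:=-2\kappa\mu_i$. Then $t_i$ is uniform on $[-1/\phi,0]$, so the pair is $(\phi,\psi)$-random.

The perturbed objective is $\kappa\|x-\mu\|_2^2-\kappa\|\mu\|_2^2$, and (PMR) minimizes it exactly on each cell. The best cell contains $\mu$, and the second best lies across the nearest free point. Thus
\[
\gamma=\kappa\min_{i,k}(\mu_i-p_{ik})^2,
\]
and $\{\gamma\le\eps\}$ is the union of the $N$ events $E_{ik}:=\{\psi|\mu_i-p_{ik}|\le\theta\}$. Each has probability $1-(1-\theta)^2=2\theta-\theta^2$. Given $\mu$, they are independent and each has probability at most $2\theta$. Any two therefore occur together with probability at most $4\theta^2$. Bonferroni's inequality gives the stated bound.

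Finally, suppose every point of $[0,1]$ is within $\lambda$ of each set $\mathcal A_k$. Then \eqref{lp} implies $W_{kk}\ge x_k^2-\lambda^2$. Each cell value of (PMR-OA) is thus below that of (PMR) by at most $\kappa\nu\lambda^2$, so its gap is at most $\gamma+\kappa\nu\lambda^2$. Since the distribution of $\gamma$ has no atoms, letting $\lambda\to0$ proves the last claim.
\end{proof}

Both sources of randomness are necessary. Example~\ref{ex:all} shows this for the cost. If instead $P$ is fixed, add the linear constraint $x_1=P_{12}$ to an instance for which it is feasible. All terms containing $x_1$ are then exact in \eqref{lp}, so the first two intervals of $x_1$ tie for every $t$.

\subsection{Stability of the optimal cell}

Lemma~1 of \citet{knd} shows that a unique $Y$-solution stays optimal on some neighborhood of $P$, provided its value is continuous there. No Lipschitz bound is available to quantify this neighborhood, as the next example shows.

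\begin{example}
Consider $\min\{x: x\in[0,1],\ x\ge1/4,\ x^2\ge x/2\}$ with $P=(0,p,1)$. If $p\ge1/2$, then $(x,W)=(1/4,1/8)$ is feasible in the left cell, so $\lv=1/4$. If $1/4\le p<1/2$, the left cell is infeasible, because it requires $x/2\le W\le px$. The right cell requires $x/2\le W\le(1+p)x-p$, which gives $\lv=2p/(2p+1)$. Hence $\lv$ jumps from $1/2$ to $1/4$ at $p=1/2$.
\end{example}

Monotonicity alone nevertheless gives an explicit radius.

\begin{theorem}\label{thm:stable}
Consider a monotone relaxation and a $(\phi,\psi)$-random pair $(P,t)$. Let $V>0$ satisfy $v^*(t)-v^0(t)\le V$ almost surely, and let $\eps,\rho>0$. With probability at least
\[
1-4N\sqrt{\phi\psi\eps}-2N\psi\rho\,(4V/\eps+d+9),
\]
there is a vector $Y^*$ such that
\[
v(P',Y,t)>v(P',Y^*,t)+\eps\qquad\text{for all } Y\ne Y^*\text{ and all }P'\in\Pd\text{ with }\|P'-P\|_\infty\le\rho.
\]
\end{theorem}

\begin{proof}
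Let $J:=\lceil V/\eps\rceil$, and define the thresholds $\tau_j:=v^0(t)+j\eps$ for $j=0,\dots,J+1$. Let $E$ be the event that, for each variable, its $d+2$ partitioning points are pairwise more than $2\rho$ apart. Two given free points are within $2\rho$ of each other with probability at most $4\psi\rho$. A given free point is within $2\rho$ of $\{0,1\}$ with probability at most $4\psi\rho$. Hence
\begin{equation}\label{sep}
\Pr[E^c]\le4\psi\rho\,\nu\Bigl(\binom d2+d\Bigr)=2N(d+1)\psi\rho.
\end{equation}

\emph{Shrunken and enlarged cells.}
For $\sigma\in\{-\rho,\rho\}^{[\nu]\times[d]}$, define $C^\sigma(Y)$ from $C(P,Y)$ as follows. A lower endpoint $p_{ik}$ becomes $p_{ik}-\sigma_{ik}$, an upper endpoint $p_{ik}$ becomes $p_{ik}+\sigma_{ik}$, and the endpoints $0$ and $1$ stay fixed. On $E$, these sets are nonempty boxes in $[0,1]^\nu$. Let
\[
K^\sigma(\tau):=\min\bigl\{2,\ \#\{Y:f(C^\sigma(Y),t)\le\tau\}\bigr\}.
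\]
We use the superscripts $-$ and $+$ when all entries of $\sigma$ equal $-\rho$ and $\rho$, respectively. We claim that, for each $j$,
\begin{equation}\label{hybrid}
\Pr[E\text{ and }K^-(\tau_j)\ne K^+(\tau_j)]\le8N\psi\rho.
\end{equation}

To prove this, change the entries of $\sigma$ from $-\rho$ to $\rho$ one at a time, in a fixed order. Consider the step from $\sigma$ to $\sigma'$ that changes the entry of $p=p_{ik}$. Condition on $t$ and on the other free points. We may assume that these points satisfy the separation required by $E$. Let $\mathcal C$ list the cells of the partition with $p$ removed, modified according to the other entries of $\sigma$. For $y\in\R$, define
\begin{align*}
\ell(y)&:=\min\bigl\{2,\ \#\{C\in\mathcal C:f(C\cap\{x_i\le y\},t)\le\tau_j\}\bigr\},\\
r(y)&:=\min\bigl\{2,\ \#\{C\in\mathcal C:f(C\cap\{x_i\ge y\},t)\le\tau_j\}\bigr\}.
\end{align*}
These functions do not depend on $p$. By \eqref{mono}, $\ell$ is nondecreasing and $r$ is nonincreasing, so each has at most two jumps.

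On $E$, no box of $\mathcal C$ has an endpoint in coordinate $i$ that lies in $[p-\rho,p+\rho]$. Cutting at $p\pm\rho$ therefore keeps or removes each box whose unmodified interval does not contain $p$. It truncates each remaining box to the corresponding modified cell adjacent to $p$. Consequently,
\[
K^\sigma(\tau_j)=\min\{2,\ \ell(p-\rho)+r(p+\rho)\},\qquad
K^{\sigma'}(\tau_j)=\min\{2,\ \ell(p+\rho)+r(p-\rho)\}.
\]
These numbers differ only if $p$ is within $\rho$ of one of at most four jumps. This has conditional probability at most $8\psi\rho$. Summing over the $N$ steps proves \eqref{hybrid}.

\emph{Conclusion.}
Suppose that $E$ holds, that $\gamma(P,t)>2\eps$, and that $K^-(\tau_j)=K^+(\tau_j)$ for all $j\in[J+1]$. By \eqref{sep}, Theorem~\ref{thm:main}(a), and \eqref{hybrid}, this fails with probability at most
\[
2N(d+1)\psi\rho+4N\sqrt{\phi\psi\eps}+8N(J+1)\psi\rho.
\]
Since $J+1\le V/\eps+2$, this is at most the stated failure probability.

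Let $Y^*$ be the $Y$-solution at $P$. By \eqref{mono}, there is $j\in[J]$ with $\tau_{j-1}\le\lv(P,t)\le\tau_j$. Since $\gamma>2\eps$, for $\tau\in\{\tau_j,\tau_{j+1}\}$ the cell of $Y^*$ is the only cell of $P$ with value at most $\tau$. For every $P'\in\Pd$ within $\rho$ of $P$, including $P$ itself, we have
\[
C^-(Y)\subset C(P',Y)\subset C^+(Y)\qquad\text{for all }Y.
\]
Taking $P'=P$ gives $K^-(\tau)\le1\le K^+(\tau)$, so both counts equal one. The same inclusions show that the vector counted is $Y^*$ in both cases. For every such $P'$ and every $Y\ne Y^*$, we conclude that
\[
v(P',Y^*,t)\le f(C^-(Y^*),t)\le\tau_j,\qquad v(P',Y,t)\ge f(C^+(Y),t)>\tau_{j+1}=\tau_j+\eps.\qedhere
\]
\end{proof}

The perturbation can be chosen without losing the validity of the lower bound.

\begin{corollary}\label{cor}
Let $\eta>0$ and $0<\delta<1$. Draw $t$ uniformly from $[-\eta/\nu,0]^\nu$ and, independently, $P$ uniformly from $\Pd$. Then
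\[
\lv(P')-\eta\le\lv(P',t)\le\lv(P')\le v^*\qquad\text{for all }P'\in\Pd.
\]
Moreover, the conclusion of Theorem~\ref{thm:stable} holds with probability at least $1-\delta$ for
\[
V=v^*-v^0+\eta,\qquad\eps=\frac{\delta^2\eta}{64\,\nu N^2},\qquad\rho=\frac{\delta}{4N(4V/\eps+d+9)}.
\]
\end{corollary}

\begin{proof}
We have $-\eta\le t^{\rm T}\xi\le0$ on $[0,1]^\nu$. This gives the first claim and also $v^*(t)-v^0(t)\le V$. With $\phi=\nu/\eta$ and $\psi=1$, each of the two error terms in Theorem~\ref{thm:stable} equals $\delta/2$.
\end{proof}

On this event, a mixed-integer solver with absolute optimality tolerance $\eps$ returns the same optimal cell at every partition in a ball whose radius has order $\delta^3\eta/(\nu N^3V)$. Both $1/\eps$ and $1/\rho$ are polynomial in $N$, although there are $(d+1)^\nu$ cells.

\section{Future work}\label{sec:future}

Theorem~\ref{thm:main} is sharp, but we do not know whether the radius in Theorem~\ref{thm:stable} is. With the other parameters fixed, optimizing over $\eps$ bounds the probability that the optimal cell changes within distance $\rho$ by $O(\rho^{1/3})$. It would be interesting to find the best exponent.

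Our probability bounds require $P$ and $t$ to be independent. They apply to an iterate of an optimization method if that iterate is randomly displaced and $t$ is drawn afresh. They do not establish convergence of a bundle method that keeps one $t$ throughout, and such a guarantee would also have to account for the jumps of $\lv$.

\section*{Supplement: Omitted proofs}

\subsection*{S.1\quad Proof of Lemma~\ref{lem:mono}}

Let $C'\subset C$. Bound factors $g,h$ of $C$ have the form $g=g'+a$ and $h=h'+b$, where $g',h'$ are the corresponding factors of $C'$ and $a,b\ge0$ are constants. Since
\[
[gh]=[g'h']+bg'+ah'+ab,
\]
the constraints for $C'$ imply those for $C$. This proves (i). A feasible point of \eqref{qcqp} that lies over $C$ satisfies all constraints of the relaxation, which proves (ii). The product constraints bound every entry of $W$, so $G_C$ is bounded below. Finally, $f$ is semialgebraic and hence Borel, which proves (iii). \qed

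\subsection*{S.2\quad Proof of Lemma~\ref{lem:regular}}

Choose a ball $U\subset\Pd$ around $\bar P$ on which each function in \eqref{family} is defined and has constant sign in $\{-,0,+\}$. Then the set of bases $\beta$ with $z_\beta(P)$ feasible is constant on $U$. The weak ordering of the values $c^{\rm T}z_\beta(P)$ is constant as well.

Each feasible region is a polytope, and each of its vertices equals $z_\beta(P)$ for some basis. Hence $\lv(P)$ is the least value of a feasible basis, and the set of optimal bases is constant on $U$. A vector $Y$ is a $Y$-solution exactly when it occurs in an optimal basis, so the set of $Y$-solutions is constant too. For any optimal basis $\beta$, we have $\lv=c^{\rm T}z_\beta$ on $U$.

The solution $\bar z$ is a convex combination $\sum_\beta\lambda_\beta z_\beta(\bar P)$ over optimal bases with the given $Y$. The map $z(P):=\sum_\beta\lambda_\beta z_\beta(P)$ has the required properties. \qed

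\subsection*{S.3\quad Proof of Theorem~\ref{thm:fixed}}

Let $U$ be the ball around $P$ from Lemma~\ref{lem:regular}.

(a) Let $z(\cdot)$ be the smooth optimal map with $z(P)=z^*$. The function
\[
P'\mapsto(\pi^*)^{\rm T}\bigl(A^Y(P')z(P')-a^Y(P')\bigr)
\]
is nonnegative on $U$ because $\pi^*\ge0$. It vanishes at $P$ by complementary slackness, so its derivative at $P$ is zero. Using dual feasibility, $(\pi^*)^{\rm T}A^Y(P)=c^{\rm T}$, we obtain
\[
0=c^{\rm T}\frac{\partial z}{\partial p}(P)+(\pi^*)^{\rm T}\Bigl(\frac{\partial A^Y}{\partial p}(P)z^*-\frac{\partial a^Y}{\partial p}(P)\Bigr).
\]
Since $\lv=c^{\rm T}z$ on $U$, this is the stated formula.

(b) Suppose $Y$ and $Y'$ are $Y$-solutions with $Y_i<Y'_i$. Then $\lv=v(\cdot,Y)=v(\cdot,Y')$ on $U$. Let $p$ be a free point of $x_i$. If $p$ fails to be an endpoint of at least one of the two selected intervals, then the value of the corresponding cell does not depend on $p$. In that case, neither does $\lv$.

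Otherwise, $p$ is the upper endpoint for $Y$ and the lower endpoint for $Y'$. By \eqref{mono}, $v(\cdot,Y)$ is nonincreasing in $p$ and $v(\cdot,Y')$ is nondecreasing in $p$. In both cases, $\partial\lv/\partial p=0$ throughout $U$, which proves (b).

(c) Let $p$ be the free point of $x_i$ involved in the constraint, and let $g$ be its bound factor, so that $\partial g/\partial p=\pm1$. The only constraints of \eqref{lp} that depend on $p$ are $g\ge0$ and the product constraints $[gh]\ge0$. By \eqref{product},
\[
\frac{\partial[gh]}{\partial p}=\kappa_h\,\frac{\partial g}{\partial p}\,h,
\]
where $\kappa_h=2$ if $h=g$ and $\kappa_h=1$ otherwise. Part (a) now gives
\[
0=\Bigl|\frac{\partial\lv}{\partial p}(P)\Bigr|=\pi^*_g+\sum_h\kappa_h\,\pi^*_{gh}\,h(x^*).
\]
All summands are nonnegative, so $\pi^*_{gh}>0$ implies $h(x^*)=0$. Complementary slackness also gives $[gh](x^*,W^*)=0$. Substituting both equalities into \eqref{product} yields $W^*_{ij}=x^*_ix^*_j$. \qed

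\end{document}
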